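# How Fast Can Regularization Be Reduced in MDPs? Matching Bounds for Temperature Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to solve an MDP is to solve entropy-regularized versions of it at decreasing temperatures. We determine what a schedule can achieve when the state space is arbitrarily large and a log-linear policy class approximates the regularized optimal policy at each scheduled temperature. Up to logarithmic factors in the exponent, the minimax number of simulator queries is $e^{D}$, where $D$ is the longest step of the schedule on an explicit scale. With effective horizon $H$, the best schedule of $K$ temperatures therefore costs $\exp(\widetilde\Theta(H/K))$. Halving the temperature costs $\exp(\widetilde\Theta(H))$, as does one small temperature, whereas a slow schedule has polynomial cost. The lower bound applies to every algorithm. It holds even when the class is accurate at all temperatures outside one skipped interval.

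## 1 Introduction

Entropy regularization smooths a Markov decision process (MDP), at the price of a bias proportional to the temperature $\lambda$. One can control the bias by fixing a small $\lambda$, or by lowering $\lambda$ in stages. Yang, Li, Xie and Zhang [1] studied the second approach through their algorithm AdaptReduce, which halves $\lambda$ after each call to a sub-solver. They asked whether some other decay scheme does better.

In a tabular MDP the answer depends on the sub-solver, since the problem can be solved in polynomial time with no regularization at all. With function approximation the situation is different. Linear features that represent the optimal action values do not suffice for efficient planning [2, 3]. Features that represent the action values of *every* policy do suffice [4], but that is a strong requirement.

A temperature schedule suggests an intermediate requirement: the class should represent the regularized optimal policy at each scheduled temperature. Which schedules make this requirement sufficient for efficient learning? This question does not depend on a choice of sub-solver. We answer it as follows, writing $H=1/(1-\gamma)$.

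- We define a scale on temperatures and call the longest step of a schedule on this scale its *mesh* $D$. Every schedule can be followed with $\exp(\widetilde O(1+D))$ queries, whatever the number of states (Theorem 3.3). For small mesh, one regression per temperature is enough and the cost is polynomial (Theorem 3.2).
- Our main result is that skipping an interval of length $D$ forces every algorithm to use $\exp(\widetilde\Omega(D))$ queries in the worst case (Theorem 4.1). This is so even if the features are accurate at all other temperatures and exact for the unregularized problem.
- The two bounds identify a near-optimal schedule (Corollary 4.1). It takes $\lambda_k\propto1/k$ until $\lambda=1/\log|\mathcal A|$ and decays geometrically afterwards.

| Schedule | Lower bound | Upper bound |
|---|---|---|
| One small temperature | $\exp(\Omega(H))$ | $\exp(\widetilde O(H))$ |
| Halving | $\exp(\Omega(H))$ | $\exp(\widetilde O(H))$ |
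| Best $K$ temperatures, $K\le cH$ | $\exp(\Omega(H/K))$ | $\exp(\widetilde O(H/K))$ |
| $\widetilde O(H^2\sqrt d)$ evenly spaced temperatures | | $\mathrm{poly}(d,H,1/\varepsilon)$ |

*Table 1: Queries needed for an $\varepsilon$-optimal policy with $d$ features, in the setting of Corollary 4.1.*

### 1.1 Related Work

Halving a regularization coefficient gives optimal reductions in convex optimization [5], and [1] analyzes this schedule for tabular MDPs. The conjectured lower bound in [1] concerns tabular projected gradient ascent. We do not address that conjecture.

The closest work on annealing is by van der Laan and Kallus [6]. They show that sufficiently slow cooling makes a reweighted fitted Q-iteration converge without Bellman completeness, provided the approximation error is small along the schedule. Our Theorem 3.2 is a policy-based version of their continuation principle. What we add is the cost of every faster schedule, from both sides. In particular, Theorem 4.1 shows that no efficient algorithm can dispense with a condition on the intermediate temperatures.

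Foster, Mhammedi and Rohatgi [7] show that linearity at a single temperature suffices in finite-horizon MDPs with resets. There one can work backwards from the last layer. A discounted MDP has no last layer, and our results show that about $H$ temperatures are needed in its place.

For unregularized MDPs with linear $Q^*$, exponential lower bounds are known with exponentially many actions [2], and with polynomially many actions at fixed horizon [3]. From [3] we take the idea of hiding a hypercube vertex behind quadratic features. We need different dynamics, because our values must remain nearly linear under discounting and at a continuum of temperatures. The lower bounds of [8] come from amplifying the approximation error by about $\sqrt d$. Ours allows an error below any fixed inverse power of $d$.

Our upper bounds use rollouts from an optimal design, as in [4]. They also use the local quadratic convergence of regularized policy iteration [9] and nested estimation in the spirit of [10].

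## 2 Preliminaries and Notation

**Markov Decision Processes.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, rewards $r\in[0,1]$, a discount factor $\gamma$ and an initial distribution $\mu$. Put $A=|\mathcal A|\ge3$, $C=\log A$ and $H=1/(1-\gamma)\ge2$. The unregularized values are $V^\pi,Q^\pi,V^*,Q^*$. A policy is $\varepsilon$-optimal if $V^*(\mu)-V^\pi(\mu)\le\varepsilon$. A query to a *generative model* at $(s,a)$ returns $r(s,a)$ and a sample from $P(\cdot|s,a)$. Tildes hide powers of logarithms of the parameters, and none of our bounds depends on $|\mathcal S|$.

**Regularized Markov Decision Processes.** We use $\Omega(p)=\mathrm{KL}(p\|\mathrm{uniform})\in[0,C]$ and the inverse temperature $\beta=1/\lambda\ge0$.

A *sampler* $\pi$ draws, at each visit to $s$, a fresh random distribution $p$ whose law depends only on $s$, and then plays $a\sim p$. A stationary policy is a sampler whose $p$ is not random. Define
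$$\Phi^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\Omega(p_t)\,\Big|\,s_0=s\Big],\qquad W^\pi_\beta=\beta V^\pi-\Phi^\pi,\qquad Z^\pi_\beta=\beta r+\gamma PW^\pi_\beta .$$
Thus $W^\pi_\beta$ and $Z^\pi_\beta$ are the regularized state and action values divided by $\lambda$. Their pointwise maxima over $\pi$ are the unique solution of
$$Z^*_\beta=\beta r+\gamma PW^*_\beta,\qquad W^*_\beta(s)=\log\frac1A\sum_ae^{Z^*_\beta(s,a)},\tag{1}$$
and they are attained by $\pi^*_\beta(a|s)\propto e^{Z^*_\beta(s,a)}$ [11]. The *gap* of $\pi$ is $G_\beta(\pi)=\|W^*_\beta-W^\pi_\beta\|_\infty$. Note that $Z_0^*=0$.

**Policy class.** Known features $\phi(s,a)\in\mathbb R^d$ define the policies $\pi_w(a|s)\propto e^{\phi(s,a)^\top w}$. Write $\mathrm{osc}(f)=\max_{s,a,a'}|f(s,a)-f(s,a')|$.

**Definition 2.1.** The MDP is *$\zeta$-realizable at $\beta$* if $\mathrm{osc}(Z^*_\beta-\phi^\top w)\le\zeta$ for some $w$.

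This holds whenever $|\log(\pi^*_\beta/\pi_w)|\le\zeta/2$ everywhere. It requires nothing of the values of other policies.

**Restart distribution.** Fix an action $a_\circ$ and put $\bar\phi(s,a)=\phi(s,a)-\phi(s,a_\circ)$. The policies depend only on $\bar\phi$, so for upper bounds we may assume that these vectors span $\mathbb R^d$. In the *$\nu$-restart model*, the learner draws $(s,a)$ from a known distribution $\nu$ and runs a trajectory from $s$ with actions of its choice. Assume that $\Sigma=\mathbb E_\nu[\bar\phi\bar\phi^\top]$ is invertible, and let
$$\kappa=\max_{s,a}\bar\phi(s,a)^\top\Sigma^{-1}\bar\phi(s,a)\ge d.$$
The Kiefer–Wolfowitz theorem [12] states that some $\nu$ has $\kappa=d$. With a generative model we always use this $\nu$.

**Schedules.** Define the scale
$$\ell(\beta)=H\int_0^\beta\min\{1,C/b\}\,db=H\min\{\beta,C\}+HC\log\frac{\max\{\beta,C\}}C .$$
A *schedule* is a sequence $0=\beta_0<\beta_1<\dots<\beta_K$. Its *mesh* is $D=\max_k(\ell(\beta_k)-\ell(\beta_{k-1}))$. It is *evenly spaced* if all these differences are equal.

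## 3 Methodology

Our algorithm keeps the outer loop of [1] but accepts any schedule. At each stage a sub-solver $\mathsf{Alg}$ moves the current policy to the next temperature, and a regression maps the result back into the class.

A *rollout of length $T$* of $\pi$ from $(s_0,a_0)$ at $\beta\le\beta_K$ returns
$$Y=\beta r(s_0,a_0)+\sum_{t=1}^{T-1}\gamma^t\big(\beta r(s_t,a_t)-\Omega(p_t)\big).$$
With $R=H(\beta_K+C)$, we have $|Y|\le R$ and $|\mathbb EY-Z^\pi_\beta(s_0,a_0)|\le\gamma^TR$. For a failure probability $\delta$, set
$$\Delta=\frac1{4H\sqrt\kappa},\qquad G_0=\frac1{16H\kappa},\qquad \xi=\frac1{72H\kappa},$$
$$T_1=\Big\lceil H\log\frac R\xi\Big\rceil,\qquad n_1=\Big\lceil\frac{4\kappa R^2}{\xi^2}\Big(1+\sqrt{2\log(K/\delta)}\Big)^2\Big\rceil .$$

> **Algorithm 1.** Set $w_0=0$. For $k=1,\dots,K$:
>
> 1. Obtain a sampler $\pi=\mathsf{Alg}(w_{k-1},\beta_{k-1},\beta_k)$.
> 2. For $i=1,\dots,n_1$, draw $(s_i,a_i)\sim\nu$ and a fair sign $\chi_i$. Let $Y_i$ be a rollout of $\pi$ of length $T_1$ at $\beta_k$, from $(s_i,a_i)$ if $\chi_i=1$ and from $(s_i,a_\circ)$ otherwise.
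> 3. Set $w_k=\Sigma^{-1}\frac2{n_1}\sum_i\chi_iY_i\,\bar\phi(s_i,a_i)$.
>
> Return $\pi_{w_K}$.

### 3.1 Convergence Analysis

**Definition 3.1.** $\mathsf{Alg}$ is *accurate* for a schedule if, for each $k$ and each $w$ with $\mathrm{osc}(Z^*_{\beta_{k-1}}-\phi^\top w)\le\Delta$, its output $\pi$ satisfies $G_{\beta_k}(\pi)\le G_0$.

**Assumption 3.1.** The MDP is $\zeta$-realizable at $\beta_1,\dots,\beta_K$, with $\zeta\le1/(72H\kappa)$.

**Theorem 3.1.** Let Assumption 3.1 hold and let $\mathsf{Alg}$ be accurate. With probability at least $1-\delta$,
$$\|V^*-V^{\pi_{w_K}}\|_\infty\le 2HC/\beta_K .$$

To reach accuracy $\varepsilon\le H$, we therefore stop at $\beta_K=2HC/\varepsilon$. The total length of the schedule is then $\ell(\beta_K)=HC(1+\log(2H/\varepsilon))$.

### 3.2 Examples of $\mathsf{Alg}$

#### 3.2.1 Slow Schedules: Warm Start

Let $\mathsf{Alg}(w,\beta,\beta')=\pi_{\rho w}$, where $\rho=\max\{\beta',C\}/\max\{\beta,C\}$. Each stage is then one fitted step of regularized policy iteration.

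**Theorem 3.2.** The warm start is accurate whenever $D\le1/(4H\sqrt\kappa)$. Hence, under Assumption 3.1, an evenly spaced schedule with $K=\widetilde O(H^2\sqrt\kappa)$ yields an $\varepsilon$-optimal policy with probability $1-\delta$. It uses $\widetilde O(\kappa^{7/2}H^8/\varepsilon^2)$ trajectories of length $\widetilde O(H)$ in the $\nu$-restart model.

**Remark 3.1.** The assumption restricts only the representation. For any MDP, take an evenly spaced schedule with $K=\lceil16H^2\ell(\beta_K)^2\rceil$ and use the functions $Z^*_{\beta_k}$ as features. With a generative model, Theorem 3.2 then applies with $\kappa\le K=\widetilde O(H^4)$.

#### 3.2.2 Arbitrary Schedules: Nested Regularized Policy Iteration

Inside a long step the features carry no guarantee, so we cross it without them. Define a sampler $\mathsf{Imp}(\pi,\beta)$ as follows. At state $s$, it estimates each $Z^\pi_\beta(s,a)$ by the mean $\widehat Z(a)$ of $n_2$ fresh rollouts of length $T_2$, and it outputs $p(a)\propto e^{\widehat Z(a)}$. Here
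$$\xi'=\frac{G_0}{8H},\qquad n_2=\Big\lceil\frac{4AR^2}{\xi'^2}\Big\rceil,\qquad T_2=\Big\lceil H\log\frac{2R}{\xi'}\Big\rceil.$$

The *nested sub-solver* starts from $\pi_w$ and splits $[\beta,\beta']$ into $\lceil4D\rceil$ pieces of equal $\ell$-length. It applies $\mathsf{Imp}$ once at the right endpoint of each piece, in order. It then applies $\mathsf{Imp}$ another $\lceil\log_2\log_2(1/G_0)\rceil$ times at $\beta'$.

**Theorem 3.3.** With a generative model, the nested sub-solver is accurate for every schedule. With $M=16\,dHA(1+\beta_K)$, the number of queries made by Algorithm 1 is at most
$$K\log(2K/\delta)\;M^{O(D+\log\log M)} .$$

The usual contraction argument would give a nesting depth of order $H$. We avoid it through Lemma A.3, which shows that an exact improvement step reduces the gap from $G$ to at most $G-1+e^{-G}$ for every discount factor.

## 4 On the Limits of Reducing the Temperature

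We now show that exponential dependence on the mesh cannot be avoided.

**Theorem 4.1 (Lower bound).** There are absolute constants $c_0,c_1>0$ with the following property. Let $0\le\beta_-<\beta_+$ and $\zeta\in(0,1)$, and suppose that
$$D:=\ell(\beta_+)-\ell(\beta_-)\le HC,\qquad L:=\min\Big\{A,\frac D{\log(AH/\zeta)}\Big\}\ge c_0 .$$
Then there is a family of MDPs with $A$ actions and horizon $H$ that satisfies (i) and (ii). Its members share their states, their rewards, $\mu$, and a feature map with $d\le2H^2$.

(i) In each member, $Q^*$ is exactly linear in $\phi$. For every $\beta\notin(\beta_-,\beta_+)$, some $w$ has $\|Z^*_\beta-\phi^\top w\|_\infty\le\zeta/2$, so the MDP is $\zeta$-realizable at $\beta$.

(ii) For every randomized algorithm making at most $e^{c_1L}$ generative-model queries, there is a member on which the output policy $\hat\pi$ satisfies, with probability at least $1/2$,
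$$V^*(\mu)-V^{\hat\pi}(\mu)>10^{-6}H\min\{1,C/\beta_+\}.$$

The construction has two parts. The *switch* is a chain whose regularized value is exponentially small for $\beta\le\beta_-$ and at least of order $D$ for $\beta\ge\beta_+$. The *core* is a controlled walk on a hypercube that earns reward only by entering the switch.

For $\beta\le\beta_-$, the values in the core are nearly zero and reveal almost nothing. For $\beta\ge\beta_+$, they are quadratic in a hidden vertex and in the action. The sum in (1) is then a discrete Gaussian sum, which hardly depends on its center, so (1) preserves the quadratic form at all these temperatures at once.

**Remark 4.1.** Consider any schedule with mesh $D$ ending at $\beta_K=2HC/\varepsilon\ge C$, and let $A\ge H$. Its longest step contains an interval of length $\min\{D,HC\}\ge D/(1+\log\beta_K)$. Once $D$ exceeds a polylogarithmic threshold, Theorem 4.1 requires $\exp(\widetilde\Omega(D))$ queries for accuracy $10^{-6}\varepsilon/2$. So Theorem 3.3 is tight for every such schedule, up to logarithms in the exponent and a constant factor in the accuracy.

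For the comparison in Table 1, the accuracies match as well. Fix $q\ge4$, let $H$ be large, and set
$$A=\lceil H\rceil,\qquad d=\lceil2H^2\rceil,\qquad\zeta=H^{-q},\qquad H^{-q}\le\varepsilon\le10^{-6}H .$$
Let $\Lambda$ be a schedule ending at $2HC/\varepsilon$, and consider all instances with at most $d$ features that are $\zeta$-realizable on $\Lambda$. Let $N(\Lambda)$ be the least number of queries with which some algorithm finds an $\varepsilon$-optimal policy with probability $2/3$ on each of them.

**Corollary 4.1.** The following hold, with constants depending only on $q$.

(a) For $1\le K\le cH$, every schedule of $K$ temperatures has $\log N(\Lambda)=\Omega(H/K)$. The evenly spaced one has $\log N(\Lambda)=O((H/K)\log^3H)$.

(b) Suppose that $\beta_{k+1}\ge(1+x)\beta_k$ for all $k$, where $1/(cH)\le x\le1$. Then $\log N(\Lambda)=\Omega(xH)$, whatever $\beta_1$ and $K$ are. For halving, $\log N(\Lambda)=\widetilde\Theta(H)$.

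The next result relates our assumption to the usual one. Its second part shows that Theorem 4.1 cannot hold with $\zeta=0$ and a superpolynomial query bound.

**Proposition 4.1.** The MDP is $0$-realizable at every $\beta$, so that Theorem 3.2 applies, in each of the following cases:

(a) $Q^\pi$ is linear in $\phi$ for every policy $\pi$;

(b) the MDP is $0$-realizable throughout some nonempty open interval of temperatures.

## 5 Conclusion

With log-linear policies, the worst-case cost of reducing the regularization is determined by the longest step of the schedule. About $H$ temperatures are necessary and sufficient for quasi-polynomial cost, and halving is exponentially too fast.

Three questions remain open. Our polynomial bound uses $\widetilde O(H^2\sqrt d)$ temperatures, and fewer may suffice. Our lower bound needs the number of actions to grow with the exponent. Finally, exact realizability on a finite schedule may have a different complexity from the approximate realizability treated here.

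# Appendix

## A Proof of Section 3

### A.1 Three Lemmas on the Gap

By (1), every distribution $p$ satisfies $W^*_\beta(s)=\langle p,Z^*_\beta(s,\cdot)\rangle-\Omega(p)+\mathrm{KL}(p\|\pi^*_\beta(\cdot|s))$. Subtract the Bellman equation of a sampler $\pi$. Then $g=W^*_\beta-W^\pi_\beta$ satisfies
$$g(s)=\mathbb E_p\Big[\mathrm{KL}\big(p\|\pi^*_\beta(\cdot|s)\big)+\big\langle p,\gamma(Pg)(s,\cdot)\big\rangle\Big].\tag{2}$$
In particular $g\ge0$.

**Lemma A.1.** $G_\beta(\pi_w)\le H\,\mathrm{osc}(Z^*_\beta-\phi^\top w)^2/8$.

*Proof.* Put $f=Z^*_\beta-\phi^\top w$. At each state, $\mathrm{KL}(\pi_w\|\pi^*_\beta)=\log\mathbb E_{\pi_w}e^f-\mathbb E_{\pi_w}f$. This is at most $\mathrm{osc}(f)^2/8$ by Hoeffding's lemma. Now apply (2). ∎

**Lemma A.2.** Let $\beta<\beta'$, $\tau=\ell(\beta')-\ell(\beta)$ and $\rho=\max\{\beta',C\}/\max\{\beta,C\}$. Then $\rho\le e^{\tau/(HC)}\le e^\tau$, and for every sampler $\pi$,
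$$0\le Z^*_{\beta'}-\rho Z^*_\beta\le\rho\tau,\qquad G_{\beta'}(\pi)\le\rho\,(G_\beta(\pi)+\tau).$$

*Proof.* Let $b=\min\{\beta',C\}-\min\{\beta,C\}$. Then $\tau=Hb+HC\log\rho$, which bounds $\rho$. Checking the three positions of $C$ relative to $\beta,\beta'$ gives $\beta'-\rho\beta=\rho b$. Since $\rho-1\le\rho\log\rho$,
$$W^\pi_{\beta'}-\rho W^\pi_\beta=\rho bV^\pi+(\rho-1)\Phi^\pi\in[0,\rho\tau].$$
The same bounds hold for $Z^\pi_\beta=\beta Q^\pi-\gamma P\Phi^\pi$. They pass to the pointwise maxima over $\pi$, and both claims follow. ∎

**Lemma A.3.** If $G_\beta(\pi)\le G$, then $\pi^+=\mathsf{Imp}(\pi,\beta)$ satisfies
$$G_\beta(\pi^+)\le G-1+e^{-G}+G_0/2\le G^2/2+G_0/2 .$$

*Proof.* Let $g=W^*_\beta-W^\pi_\beta$ and $\psi(x)=x-e^{-G}(e^x-1)$. On $[0,G]$, the function $\psi$ is concave and increasing, with $\psi(0)=0$. Hence $\gamma P\psi(g)\le\psi(\gamma Pg)$.

Fix $s$. Write $\pi^*=\pi^*_\beta(\cdot|s)$ and $g_a=\gamma(Pg)(s,a)=(Z^*_\beta-Z^\pi_\beta)(s,a)$. The distribution proportional to $e^{Z^\pi_\beta(s,\cdot)}$ is
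$$\tilde p_a=\pi^*_ae^{\bar g-g_a},\qquad\text{where }\ \bar g=-\log\sum_a\pi_a^*e^{-g_a}\ge0.$$
Every distribution $p$ satisfies
$$\mathrm{KL}(p\|\pi^*)+\sum_ap_ag_a=\mathrm{KL}(p\|\tilde p)+\bar g.\tag{3}$$
Together with (2), this gives $\bar g\le g(s)\le G$.

Now let $p$ be the output of $\pi^+$ at $s$, and let $\eta=2\max_a|\widehat Z(a)-Z^\pi_\beta(s,a)|$. Then $|\log(p_a/\tilde p_a)|\le\eta$ for all $a$. It follows that $\mathrm{KL}(p\|\tilde p)\le\eta$ and $\sum_ap_ae^{g_a}\ge(1-\eta)e^{\bar g}$. By (3),
$$\mathrm{KL}(p\|\pi^*)+\sum_ap_a\psi(g_a)=\mathrm{KL}(p\|\tilde p)+\bar g-e^{-G}\Big(\sum_ap_ae^{g_a}-1\Big)\le\psi(\bar g)+2\eta\le\psi(g(s))+2\eta .$$
The choice of $n_2$ and $T_2$ gives $\mathbb E\eta\le2(\gamma^{T_2}R+R\sqrt{A/n_2})\le2\xi'$.

Let $g^+=W^*_\beta-W^{\pi^+}_\beta$, and let $P^{\pi^+}$ be the state kernel under $\pi^+$. Comparing the last display with (2) for $\pi^+$ gives
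$$g^+-\psi(g)\le4\xi'+\gamma P^{\pi^+}\big(g^+-\psi(g)\big).$$
Therefore $g^+\le\psi(G)+4H\xi'=G-1+e^{-G}+G_0/2$. ∎

### A.2 Proof of Theorem 3.1

We show by induction that $\mathrm{osc}(Z^*_{\beta_k}-\phi^\top w_k)\le\Delta$, with failure probability $\delta/K$ at each stage. This holds for $k=0$.

Condition on the past and assume the claim for $k-1$. Then $G_{\beta_k}(\pi)\le G_0$, so $0\le Z^*_{\beta_k}-Z^\pi_{\beta_k}\le G_0$. Let $w^*$ witness realizability at $\beta_k$. Adding the truncation, gap and approximation errors gives
$$\big|\mathbb E[2\chi_iY_i\mid s_i,a_i]-\bar\phi(s_i,a_i)^\top w^*\big|\le2\xi+G_0+\zeta\le3\xi+G_0 .$$
The function $\bar\phi^\top\mathbb Ew_k$ is the $L^2(\nu)$ projection of this conditional mean onto the span of the features $\bar\phi$. Hence $\|\Sigma^{1/2}(\mathbb Ew_k-w^*)\|_2\le3\xi+G_0$.

The vector $\Sigma^{1/2}w_k$ is a mean of $n_1$ independent vectors of norm at most $2R\sqrt\kappa$. Its expected distance from its mean is at most $2R\sqrt{\kappa/n_1}$. By McDiarmid's inequality, with probability at least $1-\delta/K$ the distance is at most
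$$2R\sqrt{\kappa/n_1}\,\big(1+\sqrt{2\log(K/\delta)}\big)\le\xi .$$
Since $|\bar\phi^\top x|\le\sqrt\kappa\,\|\Sigma^{1/2}x\|_2$ for all $x$, on this event
$$\mathrm{osc}(Z^*_{\beta_k}-\phi^\top w_k)\le\zeta+2\sqrt\kappa(4\xi+G_0)\le\sqrt\kappa(9\xi+2G_0)=\Delta .$$

After the last stage, Lemma A.1 gives $G_{\beta_K}(\pi_{w_K})\le1$. For any $\beta$ and $\pi$ we have $\beta V^*\le W^*_\beta+HC$ and $\beta V^\pi\ge W^\pi_\beta$. So $\beta_K(V^*-V^{\pi_{w_K}})\le HC+1\le2HC$. ∎

### A.3 Proof of Theorem 3.2

Here $D\le\Delta\le1/4$, so $\rho^2\le2$. Lemma A.2 gives
$$\mathrm{osc}(Z^*_{\beta_k}-\rho\,\phi^\top w)\le\rho(D+\Delta)\le2\rho\Delta.$$
By Lemma A.1, the gap of $\pi_{\rho w}$ is at most $H\rho^2\Delta^2/2\le H\Delta^2=G_0$.

Now take $\beta_K=2HC/\varepsilon$ and $K=\lceil\ell(\beta_K)/\Delta\rceil=\widetilde O(H^2\sqrt\kappa)$. Each stage uses $n_1=\widetilde O(\kappa^3H^6/\varepsilon^2)$ trajectories, and Theorem 3.1 applies. ∎

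### A.4 Proof of Theorem 3.3

By Lemma A.1, the initial gap is at most $1/2$. Each piece has length at most $1/4$. By Lemma A.2, moving to its right endpoint raises the gap to at most $e^{1/4}\cdot3/4\le1$. Lemma A.3 then lowers it to at most $e^{-1}+G_0/2\le1/2$. So the gap is at most $1/2$ on reaching $\beta_k$.

By Lemma A.3 and induction, $i$ further improvements leave a gap of at most $\max\{2^{-2^i},G_0\}$. This proves accuracy.

A call to $\mathsf{Imp}(\pi,\beta)$ makes at most $An_2T_2=M^{O(1)}$ queries of its own and at most as many calls to $\pi$. Calls to $\pi_w$ need no queries, and the nesting depth is $O(D+\log\log M)$. Algorithm 1 simulates $Kn_1T_1\le K\log(2K/\delta)M^{O(1)}$ steps of the outermost samplers. Multiplying these counts gives the bound. ∎

## B Proof of Section 4

Sections B.1–B.4 prove Theorem 4.1. Let $B$ be the largest multiple of $16$ with $B\le L/30000$, and put
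$$m=4(B+1),\qquad\tilde\gamma=\frac{2B}{2B+1}.$$
For large $c_0$, we have $B\ge L/60000$, so $B$ exceeds any required constant. Also $2B+1\le A$ and $m\le5B\le L\le H$. Consequently,
$$\gamma-\tilde\gamma=\frac1{2B+1}-\frac1H\ge\frac1m,\qquad\tilde\gamma\Big(1-\frac2m\Big)=\frac B{B+1}.\tag{4}$$

### B.1 The Switch

Let $\beta_c=(\beta_-+\beta_+)/2$ and $b=\min\{1,\beta_c/C\}$. Let $n$ be the largest integer with $\gamma^{-n}\le1+b$. Then $n\le H$. Moreover, $H\beta_c\ge D/2\ge2C$ gives $b\ge2/H\ge\gamma^{-1}-1$, so $n\ge1$.

The switch has states $z_0,\dots,z_n$ and an absorbing sink $\bot$. At $z_k$ with $k<n$, one designated action leads to $z_{k+1}$ and all others lead to $\bot$. The state $z_n$ is absorbing, and every action there pays
$$r_*=C(\gamma^{-n}-1)/\beta_c\in(0,1].$$
This is the only nonzero reward in the MDP. Put $v=V^*(z_0)=\gamma^nHr_*$ and $\sigma(\beta)=W^*_\beta(z_0)$.

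**Lemma B.1.** We have $v\ge\ell'(\beta_c)/4$. Moreover, $0\le\sigma(\beta)\le e^{-D/22}$ for $\beta\le\beta_-$, and $\sigma(\beta)\ge D/22$ for $\beta\ge\beta_+$.

*Proof.* Maximality of $n$ gives $2(1-\gamma^n)\ge1-\gamma^{n+1}\ge b/2$. Hence
$$v=HC(1-\gamma^n)/\beta_c\ge HCb/(4\beta_c)=\ell'(\beta_c)/4.$$

Write $W_k=W^*_\beta(z_k)\ge0$. By (1), $W_n=\beta Hr_*$ and $e^{W_k}=1-1/A+e^{\gamma W_{k+1}}/A$. Define $X_n=W_n$ and $X_k=\gamma X_{k+1}-C$. Backward induction, using $(1+x)^\gamma\le1+x^\gamma$, gives
$$X_k\le W_k\le\log(1+e^{X_k}).$$
Solving the recursion, $X_0=v\beta-HC(1-\gamma^n)=v(\beta-\beta_c)$.

Since $D\le HC$, the bound on $\rho$ in Lemma A.2 gives $\ell'(\beta_-)/\ell'(\beta_+)\le e$. Therefore
$$D\le e\,\ell'(\beta_c)(\beta_+-\beta_-)\le8e\,v\,(\beta_+-\beta_c).$$
As $8e<22$, we get $X_0\le-D/22$ for $\beta\le\beta_-$ and $X_0\ge D/22$ for $\beta\ge\beta_+$. ∎

### B.2 The Core

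Let $\mathcal Y$ be the set of vectors in $\{-1,0,1\}^m$ with exactly one zero, which we call the *hole*. The core consists of $\mathcal Y$ and two further states $o_0,o_1$. The distribution $\mu$ is uniform on $\mathcal Y$. Label $2B+1$ of the actions by $j\in\{-B,\dots,B\}$. In the core, the remaining actions are copies of $j=B$.

From $y\in\mathcal Y$ and an action $j$, generate $y'\in\mathcal Y$ in three steps:

1. Fill the hole with a random sign $\chi$ of mean $j/B$.
2. Negate the whole vector with probability $1/(2m-2)$.
3. Set a uniformly random coordinate to zero.

The members $\mathcal M_\theta$ of the family are indexed by $\theta\in\{\pm1\}^m$. Call $y$ *marked* if $|\langle\theta,y\rangle|>B/8$. For $y$ with hole $i$, define
$$h(y)=\langle\theta,y\rangle+B/4,\qquad F(y)=h(y)^2\le2m^2,\qquad j_y=\theta_ih(y)\in\mathbb Z.$$
Also put $F(o_0)=0$, $F(o_1)=2m^2$ and $j_{o_0}=j_{o_1}=0$.

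The random *successor* $x'$ of a core pair $(x,j)$ is defined as follows.

- If $x=y$ is unmarked, then $x'=y'$.
- If $x=y$ is marked, draw $y'$. Then $x'=o_1$ with probability $F(y')/(2m^2)$, and $x'=o_0$ otherwise.
- If $x\in\{o_0,o_1\}$, then $x'=x$.

If $y$ is unmarked, then $|\langle\theta,y'\rangle|\le B/8+2\le B/4$. So in all three cases,
$$|j_{x'}|\le B/2.\tag{5}$$

Set $\bar u=B+\frac B{B+1}+\tilde\gamma\big(1+\frac{B^2}{8m}\big)$. For $y\in\mathcal Y$ and $o\in\{o_0,o_1\}$, define
$$u(y,j)=B-\frac{j^2}{B+1},\qquad u(o,j)=\bar u+(1-\tilde\gamma)F(o)-\frac{j^2}{B+1}.$$
These numbers do not depend on $\theta$. They lie in $[0,5m]$, because $\bar u\le m/2$ and $2m^2/(2B+1)\le4.2\,m$.

From a core pair $(x,j)$, the MDP $\mathcal M_\theta$ moves to $x'$ with probability $\tilde\gamma/\gamma$, to $z_0$ with probability $u(x,j)/(5\gamma m^2)$, and to $\bot$ otherwise. By (4), this is a valid distribution. On the core, equation (1) becomes
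$$Z^*_\beta(x,j)=t\,u(x,j)+\tilde\gamma\,\mathbb EW^*_\beta(x'),\qquad t=\frac{\sigma(\beta)}{5m^2}.\tag{6}$$

**Lemma B.2.** Every core pair satisfies
$$u(x,j)+\tilde\gamma\,\mathbb EF(x')=\bar u+U_\theta(x,j),\qquad\text{where }\ U_\theta(x,j)=F(x)-\frac{(j-j_x)^2}{B+1}.$$

*Proof.* For $o_0$ and $o_1$ this is the definition of $u$. Let $x=y$ have hole $i$, and write $h=h(y)$. Whether or not $y$ is marked, $\mathbb EF(x')=\mathbb Eh(y')^2$.

Let $g=\langle\theta,y\rangle+\theta_i\chi$ be the inner product with $\theta$ after step 1. Steps 2 and 3 give
$$\mathbb E[\langle\theta,y'\rangle\mid\chi]=\frac{m-2}{m-1}\cdot\frac{m-1}m\,g=\Big(1-\frac2m\Big)g,\qquad\mathbb E[\langle\theta,y'\rangle^2\mid\chi]=\Big(1-\frac2m\Big)g^2+1 .$$
Hence
$$\mathbb E[h(y')^2\mid\chi]=\Big(1-\frac2m\Big)(h+\theta_i\chi)^2+1+\frac{B^2}{8m}.$$
Averaging over $\chi$ and using (4),
$$u(y,j)+\tilde\gamma\,\mathbb EF(x')=\bar u+\frac{Bh^2+2\theta_ihj-j^2}{B+1}.\tag{7}$$
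Since $\theta_i^2=1$, the fraction equals $U_\theta(y,j)$. ∎

### B.3 Proof of Theorem 4.1(i)

**Features.** By (7), $U_\theta(x,j)$ is a polynomial of degree at most two in $\theta$, whose coefficients depend only on $(x,j)$. Take these coefficients as features, extended by zero outside the core. Add the indicator of the core, the indicator of $z_n$, and the indicators of the $n$ designated pairs in the switch. Then $d\le m^2+n+2\le2H^2$.

The last $n+1$ features represent $Q^*$ and every $Z^*_\beta$ exactly outside the core, since all other pairs there have value zero. It remains to treat the core.

**The case $\beta\le\beta_-$.** By (6) and Lemma B.1, on the core
$$0\le Z^*_\beta\le\frac{5mt}{1-\tilde\gamma}\le\sigma(\beta)\le e^{-D/22}\le\zeta/2 .$$
So the zero function is a good enough approximation there.

**The case $\beta\ge\beta_+$.** Put $\alpha=t/(B+1)$. By Lemma B.1 and the choice of $B$,
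$$\frac{\alpha B^2}4=\frac{\sigma(\beta)B^2}{5m^3}\ge\frac D{13750\,B}\ge2\log\frac{AH}\zeta .$$
Thus $\eta:=Ae^{-\alpha B^2/4}\le\zeta/(4H)$. Let $\Gamma=\sum_{k\in\mathbb Z}e^{-\alpha k^2}\ge1$.

Suppose that $|j_x|\le B/2$, and let $\Gamma_x$ be the sum of $e^{-\alpha(j-j_x)^2}$ over all $A$ actions. Because $j_x$ is an integer, $\Gamma_x$ differs from $\Gamma$ in only two ways. It omits some terms with $|k|>B/2$, whose total is at most $e^{-\alpha B^2/4}\Gamma$. It includes the copies of action $B$, whose total is at most $\eta$. Hence $|\Gamma_x/\Gamma-1|\le\eta$, and $|\log(\Gamma_x/\Gamma)|\le2\eta$.

Define $\bar c$ by $(1-\tilde\gamma)\bar c=t\bar u+\log(\Gamma/A)$, and let
$$\widetilde Z=tU_\theta+t\bar u+\tilde\gamma\bar c$$
on the core. This function is linear in the features. Whenever $|j_x|\le B/2$,
$$\log\frac1A\sum_ae^{\widetilde Z(x,a)}=tF(x)+\bar c+\log(\Gamma_x/\Gamma).$$
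By (5), this covers every successor. Lemma B.2 gives
$$\widetilde Z(x,j)=t\,u(x,j)+\tilde\gamma\,\mathbb E[tF(x')+\bar c].$$
So $\widetilde Z$ satisfies the fixed-point equation (6) with residual at most $2\eta$. The map in that equation is a $\tilde\gamma$-contraction in the supremum norm. Therefore $|Z^*_\beta-\widetilde Z|\le2H\eta\le\zeta/2$ on the core.

**The unregularized problem.** Put $t_\infty=v/(5m^2)$. On the core, the Bellman equation is $Q^*(x,j)=t_\infty u(x,j)+\tilde\gamma\,\mathbb EV^*(x')$. By (5), $\max_jU_\theta(x',j)=F(x')$ at every successor. Lemma B.2 then shows that the solution is exactly
$$Q^*=t_\infty\Big(U_\theta+\frac{\bar u}{1-\tilde\gamma}\Big),\tag{8}$$
which is linear in the features. ∎

### B.4 Proof of Theorem 4.1(ii)

Draw $\theta$ uniformly. By Hoeffding's inequality, any fixed $y$ is marked with probability at most
$$2e^{-B^2/(128m)}\le\omega:=2e^{-B/640}.$$
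Let $\mathcal M_0$ be the MDP in which every state is treated as unmarked. It does not depend on $\theta$, and it differs from $\mathcal M_\theta$ only in the transitions out of marked states.

**Lemma B.3.** Fix a policy $\pi$. With probability at least $1-4/B-8B\omega$ over $\theta$, we have $V^*(\mu)-V^\pi(\mu)\ge v/80000$ in $\mathcal M_\theta$.

*Proof.* Let $(y_k,j_k)_{0\le k<B}$ be the chain with $y_0\sim\mu$, actions chosen by $\pi$, and moves $y\to y'$. Its law does not depend on $\theta$, and the hole $i_k$ of $y_k$ is uniformly distributed. Let $\varsigma_k=1$ if $j_k\ge0$, and $\varsigma_k=-1$ otherwise. Let $\omega_\theta$ be the probability that the chain visits a marked state.

At an unmarked state $y$ we have $B/8\le h(y)\le3B/8$. So if $y_k$ is unmarked and $\theta_{i_k}\varsigma_k=-1$, then (8) gives
$$V^*(y_k)-Q^*(y_k,j_k)=t_\infty\frac{(h(y_k)-\theta_{i_k}j_k)^2}{B+1}\ge\frac{t_\infty B^2}{64(B+1)} .$$

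The performance difference identity reads
$$V^*(\mu)-V^\pi(\mu)=\mathbb E\sum_k\gamma^k\big(V^*(s_k)-Q^*(s_k,a_k)\big),$$
and its terms are nonnegative. An unmarked path of $k$ moves has probability in $\mathcal M_\theta$ equal to $(\tilde\gamma/\gamma)^k$ times its probability in the chain. Also $\tilde\gamma^k\ge1/2$ for $k<B$, and $\mathbf 1\{\theta_{i_k}\varsigma_k=-1\}=(1-\theta_{i_k}\varsigma_k)/2$. Hence
$$V^*(\mu)-V^\pi(\mu)\ge\frac{t_\infty B^2}{128(B+1)}\Big(\frac B2-\frac{\langle\theta,f\rangle}2-B\omega_\theta\Big),\qquad f_i=\sum_{k<B}\mathbb E\big[\varsigma_k\mathbf 1\{i_k=i\}\big].$$

The vector $f$ does not depend on $\theta$. It has $|f_i|\le B/m$, so $\|f\|_2^2\le B/4$. By Chebyshev's inequality, $\langle\theta,f\rangle>B/4$ has probability at most $4/B$. By Markov's inequality, $\omega_\theta>1/8$ has probability at most $8B\omega$. Outside these events the bracket is at least $B/4$, and the loss is at least $vB^3/(640m^3)\ge v/80000$. ∎

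Now run the algorithm on $\mathcal M_0$ with $N\le e^{B/1000}$ queries. Its queries and its output are independent of $\theta$, so it queries a marked state with probability at most $N\omega$. Couple the runs on $\mathcal M_0$ and $\mathcal M_\theta$ so that they agree until such a query.

By Lemma B.3, the output on $\mathcal M_\theta$ loses at least $v/80000$ with probability at least
$$1-N\omega-4/B-8B\omega\ge1/2$$
for large $B$. This is an average over $\theta$, so it holds for some fixed $\theta$.

Finally, Lemma B.1 gives $v/80000\ge\ell'(\beta_+)/320000>10^{-6}H\min\{1,C/\beta_+\}$. Since $B\ge L/60000$, we may take $c_1=10^{-8}$. ∎

### B.5 Proof of Corollary 4.1

In this setting $\log(AH/\zeta)\le(q+2)C$, and $\ell(\beta)=H\beta$ on $[0,C]$. Suppose that $(0,C)$ contains an open interval of width $x'C$ with no point of the schedule. Apply Theorem 4.1 to this interval. Then $L\ge x'H/(q+2)$, and the loss exceeds $10^{-6}H\ge\varepsilon$. So $\log N(\Lambda)=\Omega(x'H)$ whenever $x'H\ge(q+2)c_0$.

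With $K$ temperatures we can take $x'=1/(K+1)$. In part (b), either $(C/2,C)$ contains two consecutive points, which are at least $xC/2$ apart, or it contains at most one point. In both cases we can take $x'=x/4$. This proves the lower bounds for small enough $c$.

For the upper bounds, $\zeta\le1/(72Hd)$ when $H$ is large, so Assumption 3.1 holds. Also $\ell(\beta_K)=O(H\log^2H)$ and $\log M=O(\log H)$. Theorems 3.1 and 3.3 with $D=\ell(\beta_K)/K$ give part (a). For halving, apply the case $K=1$ to the last temperature alone. ∎

### B.6 Proof of Proposition 4.1

(a) For each pair $(s,a)$, the function $Z^*_\beta(s,a)=\max_\pi(\beta Q^\pi-\gamma P\Phi^\pi)(s,a)$ is convex in $\beta$, with subgradient $Q^{\pi^*_\beta}(s,a)$. Therefore
$$Z^*_\beta=\int_0^\beta Q^{\pi^*_b}\,db,$$
which lies in the span of the features. This identity expresses the link between regularized optima and the natural gradient flow found in [13].

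(b) Substituting the second equation of (1) into the first gives an equation that is real-analytic in $(Z,\beta)$. Its Jacobian in $Z$ is the identity minus $\gamma$ times a stochastic matrix, and so is invertible. By the analytic implicit function theorem, $\beta\mapsto Z^*_\beta$ is real-analytic.

Exact realizability means that $Z^*_\beta$ lies in the subspace spanned by the features and the functions of $s$ alone. The component of $Z^*_\beta$ orthogonal to this subspace is analytic and vanishes on an interval. It therefore vanishes for every $\beta$. ∎
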